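# The Minimax Error of Multi-model Parameter Estimation for Slowly Switching Nonlinear Systems in White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parameter of a nonlinear system with known input jumps among finitely many known values, following a Markov chain with rates of order $\varepsilon$. The additive output noise is known only to be white (centred and uncorrelated) with variance $\sigma^2$. Assuming fading memory and persistently distinguishable models, we determine for every bounded loss the least long-run error that an on-line estimator can guarantee as $\varepsilon\to0$. It is $(C+o(1))\sigma\sqrt\varepsilon$, where $C$ is the value of a maximization problem constrained by a Hardy inequality. We treat noise that is white given the parameter path and, under one further condition, noise independent of that path. A bank of non-interacting models with a confirmation rule comes arbitrarily close to $C$. For linear regression with squared error and the first noise class, we characterize when $C$ equals the Kalman tracking constant. For a scalar random-walk parameter with infinitely divisible, finite-variance increments, we show that the Kalman filter is exactly minimax among all filters.

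*Key words:* Parameter Estimation; Multiple Models; Nonlinear Systems; Minimax Filtering; White Noise.

## 1 Introduction

Multi-model estimators run one model for each candidate parameter value and compare the model outputs with the measurements. The classical versions (Magill, 1965; Lainiotis, 1971) need linear dynamics and Gaussian noise. Petridis and Kehagias (1998) proposed one for nonlinear systems with a Markovian parameter, and deliberately assigned no distribution to the white output noise. They measured performance by the fraction of correct decisions, and proved convergence for a deterministic approximation of their recursion. Their formulation raises a basic question: *if whiteness is all that is known, how much accuracy can any algorithm guarantee, and does a bank of fixed models suffice?*

For independent noise of known law the answer is classical. A hidden Markov chain with rates of order $\varepsilon$ can be filtered with error asymptotic to an explicit multiple of $\varepsilon\log(1/\varepsilon)$. This was proved by Khasminskii and Zeitouni (1996) for the error probability and by Golubev (2000) for the squared error; the two-state problem goes back to Wonham (1965). Pambukyan and Nersisyan (2026) recently attained the Gaussian constant for a symmetric two-state chain under any sub-Gaussian martingale-difference noise. These hypotheses are much stronger than whiteness.

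Minimax filtering under second-order information is also classical (Kassam & Poor, 1985). There one restricts the filter to be linear, or lets the signal law vary so that the Gaussian case is least favourable. Neither device gives a lower bound for nonlinear filters when the signal is a known jump process.

We answer the question to first order in the slow-switching limit, for systems with fading memory and persistently distinguishable models. White noise can imitate the response of the system to a switch. A Hardy inequality describes exactly how often and for how long it can do so, and this determines the minimax error, including its constant, for any number of models and any bounded loss (Theorem 1). Theorem 2 evaluates the constant in two general cases. Theorem 3 is a non-asymptotic counterpart for a scalar random-walk parameter.

Several ingredients are borrowed. The model bank and its block errors are those of Petridis and Kehagias. Postponing a change of decision resembles dwell-time logic (Morse, 1996). Bounding probabilities by quadratic forms is the method of generalized Chebyshev inequalities (Vandenberghe, Boyd & Comanor, 2007). Our least favourable noise uses the matrix completion theorems of Arveson (1975) and Parrott (1978). For a single observation, Theorem 3 reduces to the source–noise matching of Akyol, Viswanatha and Rose (2012).

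## 2 The Estimation Algorithm

For $s=1,2,\dots$ let

$$x_s=f(x_{s-1},u_s;\theta_{z_s}),\qquad y_s=g(x_{s-1},u_s;\theta_{z_s})+w_s\in\mathbb R^M. \tag{1}$$

The functions $f,g$, the initial state, the deterministic input and the distinct values $\theta_1,\dots,\theta_K$, $K\ge2$, are known. The mode $z_s$ is a stationary Markov chain with transition matrix $I+\varepsilon\Lambda$. Here $\Lambda=(\lambda_{ij})$ is an irreducible generator with invariant law $\mu$. A prime denotes transposition.

We consider two noise classes. The class $\mathcal W$ contains all noises that are white given the mode path:

$$\mathbb E[w_s\mid z]=0,\qquad \mathbb E[w_sw_r'\mid z]=\sigma^2\mathbf 1_{\{s=r\}}I,\qquad \sigma>0. \tag{2}$$

The class $\mathcal W_0$ contains the members of $\mathcal W$ that are independent of $z$.

An estimator chooses a decision $\hat a_s$ from $y_1,\dots,y_s$, possibly at random. The loss satisfies $0\le\ell(i,a)\le\bar\ell$ and $\ell(i,\theta_i)=0$. The main examples are $\mathbf 1_{\{a\ne\theta_i\}}$ and $|a-\theta_i|^2$, the latter with $a$ in the convex hull of the $\theta_k$. The risk is

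$$R(\hat a,w)=\limsup_{n\to\infty}\frac1n\sum_{s=1}^n\mathbb E\,\ell(z_s,\hat a_s).$$

Write $m_s(z)$ for the noiseless output along the mode path $z$. The $k$-th *model* has output $y_s^k=m_s(k,k,\dots)$. We assume the following.

**(A1)** There is a nonincreasing, square-summable sequence $(\beta_n)_{n\ge0}$ such that $|m_s(z)-m_s(\tilde z)|\le\beta_n$ whenever $z$ and $\tilde z$ agree at the $n$ times $s-n+1,\dots,s$.

**(A2)** For $i\ne k$, the average $L^{-1}\sum_{s=r+1}^{r+L}|y_s^i-y_s^k|^2$ tends to a limit $D_{ik}>0$ as $L\to\infty$, uniformly in $r$.

A limit of Gram matrices is a Gram matrix. Hence there are points $e_1=0,e_2,\dots,e_K$ spanning some $\mathbb R^q$ with $|e_i-e_k|^2=D_{ik}$. Put

$$d_{ij}=e_j-e_i,\qquad S=\sum_ke_ke_k',\qquad D_*=\min_{i\ne k}D_{ik}.$$

Let $\mathcal E$ be the set of transitions $(i,j)$ with $\lambda_{ij}>0$, and $\mathcal E_i$ the set of those leaving $i$.

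The algorithm is specified by a number $0<\tau<\sqrt{D_*}/2$, an integer $N$, and a decision-valued step function $a_{ij}$ on $[0,N\tau]$ for each transition, called its *schedule*. Divide time into blocks of length $L=\lceil\tau\sigma/\sqrt\varepsilon\rceil$. Let $Y_t$ and $Y_t^k$ stack the measured and model outputs over block $t$. The block errors $E_t^k=|Y_t-Y_t^k|^2/L$ are combined into the point

$$\xi_t=\tfrac12S^{-1}\sum_ke_k\left(|e_k|^2+E_t^1-E_t^k\right). \tag{3}$$

Block $t$ *fits* model $k$ if $|\xi_t-e_k|\le\tau$. At the end of block $t>2N$, a transition $(i,j)\in\mathcal E$ is *pending with age* $n\in\{1,\dots,N\}$ if:

- blocks $t-n+1,\dots,t$ fit $j$;
- block $t-n$ does not fit $j$, and $|\xi_{t-n}|\le\tau^{-1/2}$;
- blocks $t-2N,\dots,t-n-1$ fit $i$.

At most one triple $(i,j,n)$ qualifies. Throughout block $t+1$ the algorithm outputs

$$\hat a=\begin{cases}a_{ij}(n\tau)&\text{if }(i,j)\text{ is pending with age }n,\\ \theta_k&\text{otherwise, with }e_k\text{ nearest to }\frac1N\sum_{l=0}^{N-1}\xi_{t-l}.\end{cases} \tag{4}$$

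The initial decisions are arbitrary.

## 3 Optimality

For a transition $(i,j)$ and $\rho\ge0$ define

$$\Phi_{ij}(\rho)=\mu_i\inf_a\,[\rho\,\ell(i,a)+\lambda_{ij}\,\ell(j,a)].$$

This function is continuous, concave and nondecreasing, and $0\le\Phi_{ij}(\rho)\le\bar\ell\min(\rho,\lambda_{ij})$.

Let $\mathcal G\subset\mathcal E$. A *profile* assigns a nonincreasing function $\rho_d:(0,\infty)\to[0,\infty)$ to each distinct vector $d$ among the $d_{ij}$, $(i,j)\in\mathcal G$. It is *admissible* if

$$\sum_d\int_0^\infty\rho_d(\alpha)\,\langle\varphi(\alpha),d\rangle^2\,d\alpha\le\int_0^\infty|\dot\varphi(\alpha)|^2\,d\alpha \tag{5}$$

for every locally absolutely continuous $\varphi:[0,\infty)\to\mathbb R^q$ with $\varphi(0)=0$. Set

$$C(\mathcal G)=\sup_{\rho\text{ admissible}}\ \sum_{(i,j)\in\mathcal G}\int_0^\infty\Phi_{ij}\big(\rho_{d_{ij}}(\alpha)\big)\,d\alpha. \tag{6}$$

The test function $\min(\alpha,1)\,d/|d|$ gives $\int_1^\infty\rho_d\le|d|^{-2}$, so $C(\mathcal G)$ is finite. For the two standard losses and nonempty $\mathcal G$ it is positive, because small multiples of $\mathbf 1_{(0,1]}$ are admissible.

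The *signature* of a switch from $i$ to $j$ at time $r$ is

$$p_s^{ij,r}=m_s(i,\dots,i,j,j,\dots)-y_s^i,$$

where the first $j$ is in position $r$. It vanishes for $s<r$. For independent noise we need one more condition.

**(A3)** If two transitions have the same vector $d$, they have the same signature for every $r$.

**Theorem 1** *Assume (A1) and (A2), and let $\varepsilon\to0$.*

*(a) With $w$ ranging over $\mathcal W$, both $\inf_{\hat a}\sup_wR$ and $\sup_w\inf_{\hat a}R$ equal*

$$\Big(\sum_{i=1}^KC(\mathcal E_i)+o(1)\Big)\sigma\sqrt\varepsilon .$$

*(b) If (A3) also holds and $w$ ranges over $\mathcal W_0$, both equal $(C(\mathcal E)+o(1))\,\sigma\sqrt\varepsilon$.*

*(c) Let $C$ be the constant in (a) or (b). For every $\eta>0$ there are $\tau$, $N$ and schedules, independent of $\varepsilon$, for which algorithm (4) has risk at most $(C+\eta)\sigma\sqrt\varepsilon$ throughout the corresponding class, for all small $\varepsilon$.*

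**Proof:** See Sections A.1–A.3.

**Remark 1:** The variable $\alpha$ is age, in units of $\sigma/\sqrt\varepsilon$ samples. The number $\varepsilon\rho_d(\alpha)$ is the rate at which the noise starts imitations of a switch that last at least until age $\alpha$. The function $\Phi_{ij}$ is the Bayes cost of confusing these with real switches.

**Remark 2:** In $\sup_w\inf_{\hat a}R$ the estimator knows the noise law. Thus, in the worst case and to first order, this knowledge brings no gain. By (c), neither does interaction between the models. The lower bound applies in particular to every tuning of the Petridis–Kehagias recursion.

**Remark 3:** Condition (A1) holds if the maps $f(\cdot,u_s;\theta_k)$ are uniform contractions of a bounded set containing $x_0$, on which $g$ is uniformly bounded and Lipschitz. Condition (A2) then holds for a periodic input whose $K$ steady-state outputs differ. Condition (A3) is vacuous if the $d_{ij}$ are distinct, as they are for $K=2$. It also holds for linear regression with persistently exciting regressors, and for a Markov chain with constant output levels. It is used only in the lower bound.

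**Theorem 2** *(a) If the vectors $d_{ij}$, $(i,j)\in\mathcal G$, are parallel, then*

$$C(\mathcal G)=2\int_0^\infty\sqrt{\Psi(h)}\,dh,\qquad \Psi(h)=\sum_d\sup_{\rho\ge0}\Big[\sum_{(i,j)\in\mathcal G:\,d_{ij}=d}\Phi_{ij}(\rho)-\rho h^2|d|^2\Big]. \tag{7}$$

*(b) Let the loss be squared error, and let $D_{ik}=(\theta_i-\theta_k)'G(\theta_i-\theta_k)$ with $G$ positive definite. Put $Q_i=\sum_{j\ne i}\lambda_{ij}(\theta_j-\theta_i)(\theta_j-\theta_i)'$, and let $P_i\succeq0$ solve $P_iGP_i=Q_i$. Then*

$$C(\mathcal E_i)\le\mu_i\operatorname{tr}P_i,$$

*with equality if and only if every jump $\theta_j-\theta_i$, $(i,j)\in\mathcal E_i$, is an eigenvector of $Q_iG$.*

**Proof:** See Section A.4.

**Remark 4:** Part (b) covers linear regression, with $G$ the mean Gram matrix of the regressors. The quantity $\sigma\sqrt\varepsilon\operatorname{tr}P_i$ is the classical first-order error of the Kalman tracker for parameter increments of covariance $\varepsilon Q_i$ (Ljung & Gunnarsson, 1990). Over $\mathcal W$, no estimator improves on this constant for a scalar parameter. For a vector parameter the model bank improves on it exactly when the eigenvector condition fails at some mode.

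For a scalar parameter with independent increments, no limit is needed.

**Theorem 3** *Let $y_s=c_s\vartheta_s+w_s$ be scalar, with known $c_s\ne0$. Let $\vartheta_s=\zeta_1+\dots+\zeta_s$, where the $\zeta_r$ are independent, centred and infinitely divisible, with finite positive variances. For every $\sigma>0$ there is a white noise of variance $\sigma^2$, independent of $\vartheta$, for which the Kalman estimate equals $\mathbb E[\vartheta_s\mid y_1,\dots,y_s]$ for all $s$. Hence, at every time, the Kalman filter minimizes among all filters the worst-case mean-square error over such noises.*

**Proof:** See Section A.5.

## 4 Examples

For the error probability, $\Phi_{ij}(\rho)=\mu_i\min(\rho,\lambda_{ij})$. A transition whose vector is not shared then contributes $\lambda_{ij}(\mu_i-h^2D_{ij})_+$ to $\Psi$. For squared error, $\Phi_{ij}(\rho)=\mu_i|\theta_j-\theta_i|^2\rho\lambda_{ij}/(\rho+\lambda_{ij})$, and the contribution is $\lambda_{ij}(\sqrt{\mu_i}\,|\theta_j-\theta_i|-h\sqrt{D_{ij}})_+^2$.

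*Two modes.* Take $\lambda_{12}=\lambda_{21}=1$, $D_{12}=D$ and $|\theta_1-\theta_2|=1$, and put $\kappa=\varepsilon\sigma^2/D$. Formula (7) gives the last two columns below. The first is the known result for constant output levels (Khasminskii & Zeitouni, 1996; Golubev, 2000).

| Leading term | i.i.d. Gaussian noise | Minimax over $\mathcal W_0$ | Minimax over $\mathcal W$ |
|---|---|---|---|
| Error probability | $2\kappa\log(1/\kappa)$ | $\frac{\pi}{2\sqrt2}\sqrt\kappa$ | $\frac\pi2\sqrt\kappa$ |
| Squared error | $2\kappa\log(1/\kappa)$ | $\frac1{\sqrt2}\sqrt\kappa$ | $\sqrt\kappa$ |

*Band transition matrix.* Petridis and Kehagias let the parameter move between neighbouring grid values. Consider a scalar regression with $K$ equally spaced values, $D_{k,k+1}=D$ and unit rates to each neighbour. The minimax error probabilities over $\mathcal W$ and $\mathcal W_0$ are asymptotic, respectively, to

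$$\frac\pi2\cdot\frac{2+(K-2)\sqrt2}{K}\sqrt\kappa\qquad\text{and}\qquad\frac\pi2\cdot\frac{(K-1)\sqrt2}{K}\sqrt\kappa .$$

*A vector parameter.* Let $G=I$, and suppose some mode has exactly the jumps $(1,0)'$ and $(1,1)'$, at unit rates. The first is not an eigenvector of $Q_i=\begin{pmatrix}2&1\\1&1\end{pmatrix}$. Algorithm (4) can therefore be tuned to beat the Kalman constant under all white noises simultaneously.

## 5 Conclusions

Under (A1) and (A2), whiteness of the noise guarantees a tracking error of order $\sqrt\varepsilon$ and, for the standard losses, no better. The optimal constant depends on the dynamics only through the mean-square distances between model outputs, and it can be approached using block errors alone.

Theorem 1 is a first-order result for a fixed set of models, and we make no claim about the performance of (4) at moderate switching rates. Process noise is not treated. The constant for independent noise also remains open when (A3) fails.

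## A Appendix: Proofs of the Theorems

Put $\delta=\sqrt\varepsilon/\sigma$, and let $\|\cdot\|$ be the Frobenius norm. Parts (a) and (b) of Theorem 1 are proved together. The *groups* $\mathcal G$ are $\mathcal E_1,\dots,\mathcal E_K$ in case (a); in case (b) the only group is $\mathcal E$. Since $\sup\inf\le\inf\sup$, it suffices to prove (c) and the lower bound on $\sup\inf$.

### A.1 Two lemmas

**Lemma 4** *Stack the model outputs over any $L$ consecutive times, and put $U=L^{-1/2}\sum_k(Y^k-Y^1)e_k'S^{-1}$. As $L\to\infty$, uniformly in the position of these times,*

$$U'U=I+o(1),\qquad L^{-1/2}(Y^j-Y^i)=Ud_{ij}+o(1). \tag{A.1}$$

*Moreover $\xi_t=\bar\xi_t+v_t$, where $\bar\xi_t$ depends only on $z$, $|\bar\xi_t|\le\beta_0+o(1)$, and $\bar\xi_t=e_i+o(1)$ if $z\equiv i$ on block $t$. Given $z$, the $v_t$ are centred and uncorrelated, with covariance $(\sigma^2/L)(I+o(1))$. They are functions of the noise alone.*

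**Proof** By (A2) and polarization, $L^{-1}\langle Y^k-Y^1,Y^l-Y^1\rangle\to\langle e_k,e_l\rangle$. Hence $U'U\to I$ and $L^{-1/2}U'(Y^k-Y^1)\to e_k$. Expanding the square shows that $|L^{-1/2}(Y^k-Y^1)-Ue_k|^2\to0$, which proves (A.1).

Expanding the block errors in (3) gives $\xi_t=L^{-1/2}U_t'(Y_t-Y_t^1)+o(1)$, with a deterministic remainder. Let $v_t=L^{-1/2}U_t'W_t$, where $W_t$ stacks the noise. By (A1), the noiseless output block is within $\beta_0\sqrt L$ of $Y_t^1$. If $z\equiv i$ on the block, it is within $(\sum\beta_n^2)^{1/2}$ of $Y_t^i$. These bounds and (2) give the remaining claims. ∎

Fix a group $\mathcal G$ and $T>0$. A *plan* consists of schedules $a_{ij}$ on $[0,T]$ and a Lipschitz matrix function $H$ on $[0,T]$. The matrix has $q$ columns and any finite number of rows, and $H(0)=0$. The *cost* and *deficits* of the plan are

$$J=\int_0^T\Big(\|\dot H\|^2+\sum_{(i,j)\in\mathcal G}\mu_i\lambda_{ij}\,\ell(j,a_{ij})\Big),$$

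$$\Delta_d(\alpha)=\int_0^\alpha\Big(\sum_{(i,j)\in\mathcal G:\,d_{ij}=d}\mu_i\,\ell(i,a_{ij})-|Hd|^2\Big).$$

**Lemma 5** *For all $T,\eta>0$ there are $\alpha_0\in(0,T)$, $\gamma>0$ and a plan such that $J\le C(\mathcal G)+\eta$, each $a_{ij}$ equals $\theta_i$ on $[0,\alpha_0]$, and each $\Delta_d\le-\gamma$ on $[\alpha_0,T]$.*

**Proof** Choose $\alpha_0\in(0,T)$ and $k_0>0$ with

$$\alpha_0\bar\ell\sum_{\mathcal G}\mu_i\lambda_{ij}+qk_0^2T\le\eta/2,$$

and put $\gamma=k_0^2\alpha_0^3D_*/9$. Take a grid $0=T_0<T_1<\dots<T_m=T$ whose mesh times $\bar\ell$ is at most $\gamma$. We first show that some plan satisfies

$$J\le C(\mathcal G)+\eta/2,\qquad\Delta_d(T_k)\le\gamma\quad\text{for all }d\text{ and }k\ge1. \tag{A.2}$$

Consider the vectors that dominate $(J,(\Delta_d(T_k))_{d,k})$ coordinatewise for some plan. They form a convex set. Indeed, to mix two plans with weights $\omega$ and $1-\omega$, stack $\sqrt\omega H_1$ on $\sqrt{1-\omega}H_2$. Then refine the grid until all schedules are constant on its cells, and divide each cell between the two plans in proportion $\omega:1-\omega$.

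If (A.2) is impossible, separation gives nonnegative $\nu_0,\nu_{dk}$, not all zero, such that every plan satisfies

$$\nu_0J+\sum\nu_{dk}\Delta_d(T_k)\ge\nu_0(C(\mathcal G)+\eta/2)+\gamma\sum\nu_{dk}.$$

The plan $H=0$, $a_{ij}\equiv\theta_i$ has zero deficits, so $\nu_0>0$. Normalize $\nu_0=1$ and put $\rho_d(\alpha)=\sum_{k:T_k>\alpha}\nu_{dk}$. Then

$$\int_0^T\Big(\|\dot H\|^2-\sum_d\rho_d|Hd|^2\Big)+\sum_{\mathcal G}\mu_i\int_0^T\big[\rho_{d_{ij}}\ell(i,a_{ij})+\lambda_{ij}\ell(j,a_{ij})\big]\ge C(\mathcal G)+\eta/2 .$$

The first integral is homogeneous of degree two in $H$, so it can never be negative. Taking $H=\varphi'$ and using density of Lipschitz functions shows that $\rho$ is admissible. Now take $H=0$ and minimize over the decisions on each grid cell. This gives $\sum\int\Phi_{ij}(\rho_{d_{ij}})\ge C(\mathcal G)+\eta/2$, contradicting (6). So (A.2) holds for some plan.

Since $i$ and $d$ determine $j$, each deficit grows at rate at most $\bar\ell$. Thus $\Delta_d\le2\gamma$ on $[0,T]$. Delay each schedule by $\alpha_0$, using $\theta_i$ on $[0,\alpha_0]$, and append the rows $k_0\alpha I$ to $H(\alpha)$. The cost rises by at most $\eta/2$. The delay raises no deficit, and for $\alpha\ge\alpha_0$ the new rows lower each deficit by at least $k_0^2D_*\alpha_0^3/3=3\gamma$. ∎

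### A.2 The upper bound

Fix $T$ and $\eta$, take a plan from Lemma 5 for each group, and run (4) with these schedules and $\tau=T/N$. We let $\varepsilon\to0$ with $N$ large and fixed, and afterwards let $N\to\infty$. All estimates are uniform in $t$ and in the noise law. Note that

$$\varepsilon L\sim\tau\sigma\sqrt\varepsilon,\qquad\sigma^2/L\sim\sigma\sqrt\varepsilon/\tau .$$

We bound the expected loss per sample in block $t+1$ according to the number of switches inside the window of blocks $t-2N,\dots,t+1$. Two or more switches have probability $O((\varepsilon NL)^2)=o(\sqrt\varepsilon)$.

*One switch.* A switch $(i,j)$ falls in block $t-k$ with probability at most $\mu_i\lambda_{ij}\varepsilon L$. Given $z$, Chebyshev's inequality shows that all $v_r$ in the window have norm at most $\tau/2$ with probability $1-o(1)$. On that event the earlier blocks fit $i$, the later blocks fit $j$, and $|\xi_{t-k}|\le\tau^{-1/2}$.

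If $1\le k\le N-1$, then $(i,j)$ is pending with age $k$ or $k+1$. If $k>N$, nothing is pending and the decision is $\theta_j$. The cases $k=-1,0,N$ each cost at most $\bar\ell$. After division by $\sigma\sqrt\varepsilon$, the contribution is at most

$$\sum_{\mathcal E}\mu_i\lambda_{ij}\,\tau\Big[3\bar\ell+\sum_{k=1}^{N-1}\max_{n\in\{k,k+1\}}\ell(j,a_{ij}(n\tau))\Big]+o(1). \tag{A.3}$$

As $N\to\infty$ the sum tends to $\sum_{\mathcal E}\mu_i\lambda_{ij}\int_0^T\ell(j,a_{ij})$.

*No switch, wrong current model.* Let $z\equiv i$ on the window. Suppose that the second line of (4) selects a model other than $i$, or that a transition leaving another mode is pending. Then the mean of $v_r$ over blocks $t-N+1,\dots,t$, or over blocks $t-2N,\dots,t-N-1$, has norm at least $\sqrt{D_*}/3$. By Chebyshev's inequality this contributes at most

$$\Big(\frac{18q\bar\ell}{TD_*}+o(1)\Big)\sigma\sqrt\varepsilon. \tag{A.4}$$

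*No switch, imitated transition.* It remains to treat $z\equiv i$ with some $(i,j)$ pending. Fix a group and its plan, extended by $H=H(T)$ and $a_{ij}=\theta_i$ beyond $T$. For $1\le n\le N+1$, let $B_t(d,n)$ be the event that

- $|v_r-d|\le2\tau$ for $t-n<r\le t$;
- $|v_{t-n}-d|>2\tau$ and $|v_{t-n}|\le2\tau^{-1/2}$;
- $|v_r|\le2\tau$ for $t-n-N<r<t-n$.

For small $\tau$ and fixed $t$ these events are disjoint. Also $B_t(d,n)\subset B_{t-1}(d,n-1)$ for $n\ge2$. If $z\equiv i$ on the window and $(i,j)$ is pending with age $n$, then $B_t(d_{ij},n)$ or $B_t(d_{ij},n+1)$ occurs.

In case (a), with $\mathcal G=\mathcal E_i$, put

$$\omega_t(d,n)=\mu_i^{-1}\Pr\big(B_t(d,n),\ z\equiv i\text{ on blocks }t-n+1,\dots,t\big).$$

In case (b), put $\omega_t(d,n)=\Pr(B_t(d,n))$; here the event is independent of $z$. In both cases $\omega_t(d,n)\le\omega_{t-1}(d,n-1)$ for $n\ge2$. The expected loss due to the group is at most $\sum_{d,n}c_d(n)\,\omega_t(d,n)$, where

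$$c_d(n)=\sum_{(i,j)\in\mathcal G:\,d_{ij}=d}\mu_i\max_{k\in\{n-1,n\}}\ell(i,a_{ij}(k\tau)).$$

To bound this sum, introduce the linear statistic

$$F_t=\sum_{l=0}^{N-1}\big[H((l+1)\tau)-H(l\tau)\big]v_{t-l}.$$

Since $H$ is Lipschitz, $F_t=H(n\tau)d+O(\sqrt\tau)$ on $B_t(d,n)$. On that event, therefore,

$$|F_t|^2\ge b_d(n):=\big(|H(n\tau)d|^2-c\sqrt\tau\big)_+,$$

with $c$ independent of $N$ and $\varepsilon$. Lemma 4 and the Cauchy–Schwarz inequality give

$$\mathbb E[|F_t|^2\mid z]\le(1+o(1))\frac{\sigma^2\tau}{L}\int_0^T\|\dot H\|^2 .$$

Using disjointness, and $\Pr(z_{tL}=i)=\mu_i$ in case (a), we obtain

$$\sum_{d,n}b_d(n)\,\omega_t(d,n)\le(1+o(1))\,\sigma\sqrt\varepsilon\int_0^T\|\dot H\|^2. \tag{A.5}$$

For large $N$ we have $\sum_{n\le m}(c_d(n)-b_d(n))\le0$ for every $m\le N+1$. If $m\tau\le\alpha_0$, the $c_d(n)$ involved vanish. Otherwise $\tau$ times the sum approximates $\Delta_d(\min(m\tau,T))\le-\gamma$, uniformly in $m$.

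For fixed $r$, the sequence $\omega_{r+n}(d,n)$ is nonnegative and nonincreasing in $n$. Summation by parts therefore yields

$$\sum_nc_d(n)\,\omega_{r+n}(d,n)\le\sum_nb_d(n)\,\omega_{r+n}(d,n).$$

Sum over $d$ and average over $r$. Boundary terms disappear in the limit, so the long-run loss from imitated transitions is bounded by the right side of (A.5).

Adding (A.3)–(A.5) gives

$$\limsup_{N\to\infty}\ \limsup_{\varepsilon\to0}\ \frac{\sup_wR}{\sigma\sqrt\varepsilon}\le\sum_{\mathcal G}\big(C(\mathcal G)+\eta\big)+\frac{18q\bar\ell}{TD_*}.$$

Since $T$ and $\eta$ are arbitrary, part (c) follows. ∎

### A.3 The lower bound

We use the following theorem of Parrott (1978). If the matrices $(A\ \ B)$ and $\binom AC$ have operator norm at most $c$, then so does $\begin{pmatrix}A&B\\C&X\end{pmatrix}$ for some $X$. Its standard consequence below is a finite form of Arveson's distance formula.

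**Lemma 6** *Let the rows of a finite real matrix be grouped by time. Each column has a deadline, and its entries are prescribed up to and including that time. Suppose that, for every $s$, the submatrix with rows of time at most $s$ and columns of deadline at least $s$ has operator norm at most $c$. Then the matrix has a completion of operator norm at most $c$.*

**Proof** Suppose the rows before time $s$ have been completed with norm at most $c$. Split them as $(A\ \ B)$, where $A$ contains the columns of deadline at least $s$. Let $C$ be the prescribed entries of time $s$. Parrott's theorem supplies the other entries of that time, and induction finishes the proof. ∎

Choose an admissible profile for each group, replace it by $\min(\rho_d,T)\mathbf 1_{(0,T]}$, and multiply it by $1-2\eta$. By monotone convergence and concavity, the resulting values in (6) can be made arbitrarily close to $C(\mathcal G)$. We may thus assume that the profiles are bounded, vanish beyond $T$, and satisfy (5) with the factor $1-2\eta$ on the right.

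Divide time into *frames* of length $\lceil\varepsilon^{-3/4}\rceil$. In the first frame use independent Gaussian noise. Fix any later frame $(s_0,s_1]$ and a group. Write $p^{d,r}$ for the signature belonging to $d$. This is unambiguous in case (a), where the vectors of a group are distinct, and in case (b) by (A3).

**Lemma 7** *For all small $\varepsilon$, uniformly in the frame, for every $s\in(s_0,s_1]$ and every unit vector $\chi=(\chi_l)_{s_0<l\le s}$,*

$$\varepsilon\sum_d\sum_{s_0<r\le s}\rho_d\big(\delta(s-r+1)\big)\Big(\sum_{l=r}^s\langle\chi_l,p_l^{d,r}\rangle\Big)^2\le(1-\eta)\sigma^2. \tag{A.6}$$

**Proof** Only ages $n=s-r+1\le T/\delta$ matter. Cover these times, going backwards from $s$, by blocks of length $L_0=\lceil\delta^{-1/2}\rceil$, extending $\chi$ by zero. Let $\chi^{(k)}$ be its restriction to the $k$-th block, and let $U_k$ be the corresponding matrix of Lemma 4.

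Let $\varphi(0)=0$, let $\varphi$ have slope $U_k'\chi^{(k)}/\sqrt{\delta L_0}$ on $((k-1)\delta L_0,k\delta L_0)$, and let it be constant after the last block. By (A.1), $\int|\dot\varphi|^2\le1+o(1)$.

For $d=d_{ij}$, condition (A1) gives $|p_l^{d,r}-(y_l^j-y_l^i)|\le\beta_{l-r+1}$. With $m=\lfloor n/L_0\rfloor$, it follows from (A.1) that

$$\sqrt\delta\sum_{l=r}^s\langle\chi_l,p_l^{d,r}\rangle=\sqrt{\delta L_0}\sum_{k\le m}\Big(\langle U_k'\chi^{(k)},d\rangle+o(1)|\chi^{(k)}|\Big)+O(\sqrt{\delta L_0}).$$

Here $\sqrt{\delta L_0}\sum_{k\le m}|\chi^{(k)}|\le\sqrt T$, and $\varphi$ is uniformly Hölder continuous of order $1/2$. So the right side equals $\langle\varphi(\alpha),d\rangle+o(1)$ for all $\alpha\in(\delta(n-1),\delta n]$. On this interval $\rho_d(\delta n)\le\rho_d(\alpha)$. Since $\varepsilon=\sigma^2\delta^2$, the left side of (A.6) is at most

$$\sigma^2\sum_d\int\rho_d\langle\varphi,d\rangle^2+o(1)\le\sigma^2(1-2\eta)+o(1).\qquad∎$$

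*Construction of the noise.* For $s_0<r\le s\le s_1$, define weights $\nu(d,r,s)$ by

$$\sum_{\tilde s=s}^{s_1}\nu(d,r,\tilde s)=\varepsilon\rho_d\big(\delta(s-r+1)\big).$$

They are nonnegative because $\rho_d$ is nonincreasing, and their total is $O(\varepsilon^{1/4})$.

Form a matrix with one column for each triple $(d,r,s)$ of positive weight. The column has deadline $s$ and prescribed entries $\sqrt{\nu(d,r,s)}\,p_l^{d,r}$ for $s_0<l\le s$. Lemmas 6 and 7 give a completion of norm at most $\sigma\sqrt{1-\eta}$.

With probability $\nu(d,r,s)$ select that triple, and let $X$ be its completed column divided by $\sqrt{\nu(d,r,s)}$. If no triple is selected, let $X=0$. Thus $X$ copies a signature up to its deadline, and $\mathbb EXX'\preceq(1-\eta)\sigma^2I$. On the frame set

$$w=X-\mathbb EX+Z,$$

where $Z$ is an independent centred Gaussian vector with covariance $\sigma^2I-\operatorname{Cov}X\succeq\eta\sigma^2I$. This noise has mean zero and covariance exactly $\sigma^2I$.

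Use fresh randomness in each frame. In case (b) always use the group $\mathcal E$, so that $w\in\mathcal W_0$. In case (a) use $\mathcal E_i$ when $z_{s_0}=i$, so that $w\in\mathcal W$.

*Risk under this noise.* Fix $s$ in the frame with $s-s_0\ge(T+1)/\delta$. Condition on the modes and the noise up to $s_0$, with $z_{s_0}=i$. For $(i,j)\in\mathcal E_i$ and an age $n=s-r+1$ with $1\le n\le T/\delta$, consider two events:

- $A_{jr}$: no switch occurs in $(s_0,s]$, and a triple $(d_{ij},r,\tilde s)$ with $\tilde s\ge s$ is selected;
- $\tilde A_{jr}$: the only switch in $(s_0,s]$ is to $j$ at time $r$, and no triple is selected.

All these events are disjoint. Their conditional probabilities are $(1-o(1))\varepsilon\rho_{d_{ij}}(\delta n)$ and $(1-o(1))\varepsilon\lambda_{ij}$, respectively.

Given either event, the observations on $(s_0,s]$ are Gaussian with the same covariance, which is at least $\eta\sigma^2I$. The two means agree before time $r$. At each time $l\ge r$, two applications of (A1) show that they differ by at most $2\beta_{l-s_0}$. Since $r-s_0\ge1/\delta$, the squared distance between the means is at most $4\sum_{k\ge1/\delta}\beta_k^2\to0$. The two laws are therefore $o(1)$ apart in total variation, uniformly.

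The true mode at time $s$ is $i$ on $A_{jr}$ and $j$ on $\tilde A_{jr}$. Hence any estimator, even one that knows the noise law, has expected loss on their union at least

$$\varepsilon\inf_a\big[\rho_{d_{ij}}(\delta n)\,\ell(i,a)+\lambda_{ij}\,\ell(j,a)\big]-o(\varepsilon).$$

Sum over $j$ and $n$, and average over $i$. Since $\varepsilon/\delta=\sigma\sqrt\varepsilon$, convergence of Riemann sums gives

$$\mathbb E\,\ell(z_s,\hat a_s)\ge\sigma\sqrt\varepsilon\Big(\sum_{\mathcal E}\int_0^\infty\Phi_{ij}(\rho_{d_{ij}})-o(1)\Big),$$

where each transition uses the profile of its group. The excluded times have density $O(\varepsilon^{1/4})$. Taking the supremum over profiles completes the proof of Theorem 1. ∎

### A.4 Proof of Theorem 2

We use Jacobi's classical criterion. Suppose that $H>0$, $\dot H\ge0$ and $\ddot H=-WH$ on $(0,\alpha_*)$, where $W\ge0$ and $\dot H$ is locally absolutely continuous. Then for scalar $\varphi$ with $\varphi(0)=0$,

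$$\int_0^{\alpha_*}W\varphi^2\le\int_0^{\alpha_*}\dot\varphi^2. \tag{A.7}$$

Indeed, the derivative of $\varphi^2\dot H/H$ is $\dot\varphi^2-W\varphi^2-(\dot\varphi-\varphi\dot H/H)^2$. Integration proves (A.7) for $\varphi$ vanishing near zero, and Fatou's lemma gives the general case.

*(a)* The function $\Psi$ is bounded, continuous, nonincreasing and convex in $h^2$, and it vanishes for large $h$. The case $\Psi(0)=0$ is trivial. Otherwise let $H$ solve $\dot H=\sqrt{\Psi(H)}$ with $H(0)=0$, until it reaches the first zero of $\Psi$ at a time $\alpha_*\le\infty$. Let it be constant afterwards. Then

$$\int\dot H^2=\int\Psi(H)=\int_0^\infty\sqrt{\Psi(h)}\,dh .$$

For any admissible profile put $W=\sum_d\rho_d|d|^2$. The definition of $\Psi$ gives

$$\sum_{\mathcal G}\Phi_{ij}(\rho_{d_{ij}})\le\Psi(H)+WH^2. \tag{A.8}$$

Integrating and applying (5) yields $C(\mathcal G)\le2\int\sqrt\Psi$.

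Conversely, let $\rho_d(\alpha)$ be the smallest maximizer in (7) at $h=H(\alpha)$. It is nonincreasing, vanishes from $\alpha_*$ on, and gives equality in (A.8). Wherever $\Psi$ is differentiable, $\frac{d\Psi}{dh}(H)=-2HW$. Hence $\ddot H=-WH$ almost everywhere on $(0,\alpha_*)$, and (A.7) shows that the profile is admissible. Since $H\dot H$ tends to zero at both ends, $\int WH^2=\int\dot H^2$. The profile therefore has value $2\int\sqrt\Psi$.

*(b)* Fix $i$, and write $\lambda_j=\lambda_{ij}$ and $\vartheta_j=\theta_j-\theta_i$. Admissibility depends only on inner products, so we may take $d_j=G^{1/2}\vartheta_j$. Put

$$A=\Big(\sum_j\lambda_jd_jd_j'\Big)^{1/2}=G^{1/2}P_iG^{1/2},\qquad H(\alpha)=G^{-1/2}(I-e^{-A\alpha}).$$

Direct integration gives

$$\int\|\dot H\|^2=\sum_j\lambda_j\int|\vartheta_j-Hd_j|^2=\tfrac12\operatorname{tr}(G^{-1}A)=\tfrac12\operatorname{tr}P_i .$$

For any vector $b$, completing the square gives

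$$\rho|b|^2+\lambda_j|\vartheta_j-b|^2\ge\Phi_{ij}(\rho)/\mu_i+\lambda_j\operatorname{dist}(b,\mathbb R\vartheta_j)^2 .$$

Take $b=Hd_j$, integrate, and apply (5) to each row of $H$. This shows that

$$C(\mathcal E_i)/\mu_i\le\operatorname{tr}P_i-\sum_j\lambda_j\int\operatorname{dist}(Hd_j,\mathbb R\vartheta_j)^2 .$$

If $C(\mathcal E_i)=\mu_i\operatorname{tr}P_i$, all the distances vanish. Differentiating $Hd_j$ at zero then shows that $d_j$ is an eigenvector of $A$. Equivalently, $\vartheta_j$ is an eigenvector of $Q_iG$.

Conversely, suppose $Ad_j=k_jd_j$ for all $j$; necessarily $k_j>0$. For each positive eigenvalue $k$ with eigenprojection $\Pi_k$, we have $\sum_{j:k_j=k}\lambda_jd_jd_j'=k^2\Pi_k$. Take

$$\rho_{d_j}(\alpha)=\frac{\lambda_j}{e^{k_j\alpha}-1}.$$

On each eigenspace, (5) reduces to (A.7) with $H=1-e^{-k\alpha}$. The profile is thus admissible, and its value is $\mu_i\sum_j\lambda_j|\vartheta_j|^2/k_j=\mu_i\operatorname{tr}P_i$. ∎

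### A.5 Proof of Theorem 3

The Kalman filter is

$$\hat\vartheta_s=\hat\vartheta_{s-1}+k_s(y_s-c_s\hat\vartheta_{s-1}),\qquad\hat\vartheta_0=0,\qquad0<k_sc_s<1.$$

Write it as $\hat\vartheta=Fy$, where $F$ is lower triangular with nonzero diagonal. Its response at time $s$ to a unit parameter jump at time $r\le s$ is

$$b_{rs}=1-\prod_{l=r}^s(1-k_lc_l).$$

Thus $\alpha_{rs}=1/b_{rs}$ exceeds one and decreases with $s$.

Take independent Lévy processes $X_r$ with $X_r(1)=\zeta_r$, and define $w$ by

$$(Fw)_s=\sum_{r\le s}b_{rs}\big[X_r(\alpha_{rs})-X_r(1)\big].$$

This noise is centred, square integrable and independent of $\vartheta$. By linearity,

$$\hat\vartheta_s=\sum_{r\le s}X_r(\alpha_{rs})/\alpha_{rs}.$$

Let $\mathcal H_s$ be generated by the variables $X_r(\alpha)$ with $r\le s$ and $\alpha\ge\alpha_{rs}$. The estimates $\hat\vartheta_1,\dots,\hat\vartheta_s$ are $\mathcal H_s$-measurable. Since $F$ is triangular and invertible, so are $y_1,\dots,y_s$.

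For an integrable Lévy process and $\alpha\ge1$, exchangeability of the increments gives the classical identity

$$\mathbb E[X(1)\mid X(\tilde\alpha),\ \tilde\alpha\ge\alpha]=X(\alpha)/\alpha$$

(see Mansuy & Yor, 2005). Hence $\mathbb E[\vartheta_s\mid\mathcal H_s]=\hat\vartheta_s$, and therefore $\mathbb E[\vartheta_s\mid y_1,\dots,y_s]=\hat\vartheta_s$.

It remains to prove that $w$ is white. On a finite horizon let $\Sigma$ be its covariance. The number $\mathbb E[(\vartheta_s-\hat\vartheta_s)y_r]$ equals a term depending only on the signal, minus $(F\Sigma)_{sr}$. For $r\le s$ it vanishes, by the previous paragraph. It also vanishes when $\Sigma$ is replaced by $\sigma^2I$, by the orthogonality property of the Kalman filter.

Consequently $F(\Sigma-\sigma^2I)$ is strictly upper triangular. So is the symmetric matrix $F(\Sigma-\sigma^2I)F'$, which must then be zero. Thus $\Sigma=\sigma^2I$.

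The Kalman filter has the same mean-square error under every white noise of variance $\sigma^2$ independent of $\vartheta$. Under the noise just constructed no filter does better, so it is minimax. ∎
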